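# SELECTING NEGATIVE CURVATURE DIRECTIONS IN LINESEARCH METHODS: A SHARP THRESHOLD FOR CONVERGENCE ON ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The adaptive linesearch algorithm of Gould, Lucidi, Roma and Toint moves along either a gradient-related direction or a direction of negative curvature. It decides between them by evaluating the quadratic model at unit distance along the latter. We ask whether its iterates converge when the objective function is real analytic with a compact level set, and show that the answer depends on this distance.

Let the unit distance be replaced by $\|g\|^\nu$, where $g$ is the gradient and $0\le\nu<1$. With exact leftmost eigenvectors, the iterates converge for all such functions and all choices left open by the algorithm, including its initial trial steps, if and only if $\nu\ge 1/3$. If the directions need only capture a fixed fraction of the leftmost eigenvalue, the threshold is $1/2$. If in addition their eigenvector residuals are $O(\|g\|^\rho)$, with $1/2\le\rho\le1$, it is $(2-\rho)/3$. Below the threshold, and in particular for the original algorithm, the iterates can spiral around a circle for a coercive polynomial in four variables.

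Keywords: Linesearch algorithms; Negative curvature; Convergence of iterates; Łojasiewicz inequality; Lipschitz stratification

## 1. INTRODUCTION

The problem of interest here is

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is real analytic, with gradient $g(x)$ and Hessian $H(x)$. Its critical points need not be isolated. Knowing that all limit points of a method are critical therefore does not tell us that the method converges.

Gould, Lucidi, Roma and Toint [5] proposed to compute a gradient-related direction $s_k$ and a negative curvature direction $d_k$, and to search along only one of them. The choice is made by comparing rates of decrease of the quadratic model. The rate along $d_k$ depends on the distance at which it is measured and, since $d_k$ has no natural length, this distance is set to one. They proved that every limit point is second-order critical. Our question is whether there is only one limit point, and whether the unit distance is as harmless as it appears.

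For many descent methods the first question has a standard answer. Absil, Mahony and Andrews [1] deduced from the Łojasiewicz inequality [7] that bounded iterates converge when the steps give sufficient decrease and satisfy an angle condition; see also [11]. Convergence of the whole sequence is also known for cubic regularization [14], and for a linesearch method whose nonpositive curvature directions are supplied by MINRES [13]. The usual argument bounds the length of each step by the decrease in $f$ divided by $\|g_k\|$. No such bound is available for the algorithm of [5], which may select a direction orthogonal to the gradient.

We measure the rate along $d_k$ at distance $\|g_k\|^\nu$, so that $\nu=0$ is the original algorithm. Roughly, $d_k$ is then preferred when its curvature $\lambda_k$ satisfies $|\lambda_k|\gtrsim\|g_k\|^{1-\nu}$. Assume that the level set is compact, that the directions satisfy the conditions of [5], and that $\|H_kd_k-\lambda_kd_k\|=O(\|g_k\|^\rho)$ with $0\le\rho\le1$. We prove that, for $0\le\nu<1$, every admissible run converges for every analytic $f$ exactly when

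$$\nu\ \ge\ \nu_*(\rho)=\min\left[\frac12,\ \frac{2-\rho}{3}\right]. \tag{1.2}$$

Both extreme values have counterparts in complexity analysis. The value $1/2$ gives the balance $\lambda_k^2\sim\|g_k\|$ of cubic regularization [9], and its sufficiency is a routine adaptation of [1]. The value $1/3$ gives the balance $|\lambda_k|^3\sim\|g_k\|^2$, which arises when the guaranteed decreases of the two steps are compared, as by Curtis and Robinson [2]. To our knowledge, neither has been identified as a boundary for convergence of the iterates. The new results are the sufficiency of (1.2) below $1/2$ and its necessity in all cases.

Below $1/2$ we do not estimate the length of the path. We prove instead an inequality for the net displacement produced by steps in the range of the Hessian, using the Lipschitz stratifications of Mostowski and Parusiński [8, 12]. The idea of following iterates through their projections on strata comes from the analysis of subgradient methods [3]. The closest work of this kind that we know is the diameter estimate of Lai and Song [6].

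Section 2 states the algorithm. Section 3 derives convergence from the displacement inequality, which is proved in Section 4. Section 5 contains the examples of nonconvergence.

## 2. THE ADAPTIVE LINESEARCH ALGORITHM

We write $f_k$, $g_k$, $H_k$ for the values at $x_k$, and $m_k(w)=g_k^Tw+\frac12w^TH_kw$. Norms are Euclidean. The first two conditions on the directions are those of [5], with $d_k$ normalized in advance.

CONDITION 1 *There are $c_1,c_2>0$ with $g_k^Ts_k\le-c_1\|g_k\|^2$ and $\|s_k\|\le c_2\|g_k\|$.*

CONDITION 2 *The vector $d_k$ is zero or has unit norm, $g_k^Td_k\le0$, and*

$$\lambda_k:=d_k^TH_kd_k\le\min\left[0,\ \theta\lambda_{\min}(H_k)+\eta(\|g_k\|)\right],$$

*where $\theta\in(0,1)$, $\eta\ge0$, and $\eta(t)\to0$ as $t\to0$.*

The third measures how close $d_k$ is to an eigenvector.

CONDITION 3 *There are $c_3>0$ and $\rho\in[0,1]$ with $\|H_kd_k-\lambda_kd_k\|\le c_3\|g_k\|^\rho$.*

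For $\rho=0$ this is automatic on a compact level set, while exact eigenvectors satisfy it with $\rho=1$. For a Ritz vector, the left-hand side is a by-product of the Lanczos process [5, (4.4)].

### 2.1. Adaptive Linesearch Algorithm with Exponent $\nu$

**Step 0 Initialisation** Choose $x_0$, $\beta\in(0,1)$, $\tau>0$, $\mu\in(0,1/2)$ and $\nu\in[0,1)$. Set $k=0$.

**Step 1 Termination** Stop if $g_k=0$.

**Step 2 Selection** Compute $s_k$ and $d_k$, and let $\ell_k=\|g_k\|^\nu$. Go to Step 3 if $d_k=0$ or

$$\frac{g_k^Ts_k}{\|s_k\|}\le\tau\,\frac{m_k(\ell_kd_k)}{\ell_k}, \tag{2.1}$$

and to Step 4 otherwise.

**Step 3 Gradient-related search** Set $p_k=s_k$. Let $\alpha_k$ be the first of $1,\beta,\beta^2,\dots$ that satisfies

$$f(x_k+\alpha p_k)\le f_k+\mu\left(\alpha g_k^Tp_k+\tfrac12\alpha^2\min[0,p_k^TH_kp_k]\right). \tag{2.2}$$

Go to Step 5.

**Step 4 Negative curvature search** Set $p_k=d_k$ and choose a trial step $\sigma_k>0$. If it satisfies (2.2), divide it by $\beta$ for as long as the result still does. Otherwise multiply it by $\beta$ until (2.2) holds. Call the result $\alpha_k$.

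**Step 5 Update** Set $x_{k+1}=x_k+\alpha_kp_k$, increase $k$ and return to Step 1.

The searches are finite when $f$ is bounded below, as in [5, Lemma 2.1]. After Step 4, the value $\alpha_k/\beta$ always violates (2.2). Put

$$\Delta_k=x_{k+1}-x_k,\qquad \omega_k=\frac{f_k-f_{k+1}}{\|g_k\|}.$$

The letter $C$ denotes positive constants, independent of $k$, whose value may change from line to line.

LEMMA 2.1 *Let $f$ be analytic, let $\Omega_0=\{x\mid f(x)\le f_0\}$ be compact, and assume Conditions 1 and 2. Whenever Step 4 is executed,*

$$|\lambda_k|\le C\alpha_k,\qquad \alpha_k^2|\lambda_k|\le C\omega_k\|g_k\|. \tag{2.3}$$

*Moreover, every iteration is of at least one of the following types:*

(i) $\|g_k\|\|\Delta_k\|\le C|g_k^T\Delta_k|$, *and* $\|\Delta_k\|\le C\omega_k$;

(ii) *Step 4 is executed and* $\|g_k\|^{1-\nu}\le C|\lambda_k|$.

*Proof* The points $x_k$ and $x_k+\Delta_k/\beta$ lie in a fixed ball, on which $H$ has a Lipschitz constant $L$. In Step 4 the value $\alpha=\alpha_k/\beta$ violates (2.2), so Taylor's theorem gives

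$$(1-\mu)\left(\alpha|g_k^Td_k|+\tfrac12\alpha^2|\lambda_k|\right)<\tfrac16L\alpha^3 .$$

This proves the first part of (2.3), and (2.2) gives the second.

By Condition 1, $|g_k^Ts_k|/\|s_k\|\ge(c_1/c_2)\|g_k\|$, so the first inequality in (i) holds in Step 3. In Step 4 the failure of (2.1) gives

$$\tau\left(|g_k^Td_k|+\tfrac12\|g_k\|^\nu|\lambda_k|\right)>(c_1/c_2)\|g_k\|,$$

so either that inequality or (ii) holds. The second inequality in (i) follows from the first because $f_k-f_{k+1}\ge\mu|g_k^T\Delta_k|$. ∎

## 3. CONVERGENCE ANALYSIS

Our main tool concerns arbitrary finite sequences of points. Its constant does not depend on their number.

THEOREM 3.1 *Let $f$ be analytic on $\mathbb R^n$ and let $B$ be a closed ball. There is a constant $C$ such that, whenever $x_0,\dots,x_q\in B$ and*

$$x_{i+1}-x_i=H(x_i)v_i+e_i\qquad(0\le i<q),$$

*we have*

$$\|x_q-x_0\|^2\le C\sum_{i=0}^{q-1}\Big(\|g(x_i)\|\,\|v_i\|+\|e_i\|+\|x_{i+1}-x_i\|^2\Big). \tag{3.1}$$

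A special case explains the first term. If $f$ is invariant under the rotations generated by a skew matrix $J$, then $H(x)Jx=Jg(x)$. The inner product of a step $Hv$ with the direction $Jx$ of the orbit is therefore $O(\|g\|\|v\|)$. Section 4 finds substitutes for $Jx$ when there is no symmetry. We first draw the consequence for the algorithm.

THEOREM 3.2 *Let $f$ be analytic, let $\Omega_0$ be compact, and assume Conditions 1–3. If $\nu_*(\rho)\le\nu<1$, then either the algorithm stops at a point where $g=0$, or $\{x_k\}$ converges to a point $x_*$ at which $g(x_*)=0$ and $H(x_*)$ is positive semidefinite.*

*Proof* Suppose that the algorithm does not stop. Then $f_k$ decreases strictly to a limit $f_*$. The Łojasiewicz inequality [7] states that each point $\bar x$ has a neighbourhood on which $|f(x)-f(\bar x)|^\vartheta\le C\|g(x)\|$, for some $\vartheta\in(0,1)$. Covering the compact set $\Omega_0\cap f^{-1}(f_*)$ by finitely many of these, we obtain one exponent for which $(f_k-f_*)^\vartheta\le C\|g_k\|$ for large $k$. For such $k$,

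$$\sum_{i\ge k}\omega_i\le C\int_{f_*}^{f_k}(t-f_*)^{-\vartheta}\,dt\le C(f_k-f_*)^{1-\vartheta}. \tag{3.2}$$

Suppose first that $\nu\ge1/2$. On an iteration of type (ii), (2.3) gives

$$\alpha_k\le C\frac{\alpha_k^2}{|\lambda_k|}\le C\omega_k\frac{\|g_k\|}{\lambda_k^2}\le C\omega_k\|g_k\|^{2\nu-1}\le C\omega_k .$$

Hence $\|\Delta_k\|\le C\omega_k$ for all $k$, and the sequence converges by (3.2).

Suppose next that $\nu<1/2$, so that $3\nu+\rho\ge2$. For type (i) take $v_k=0$ and $e_k=\Delta_k$. Since the steps are bounded, the corresponding term of (3.1) is at most $C\omega_k$. For type (ii) take

$$v_k=\frac{\alpha_k}{\lambda_k}d_k,\qquad e_k=-\frac{\alpha_k}{\lambda_k}(H_kd_k-\lambda_kd_k).$$

Then $\Delta_k=H_kv_k+e_k$. By Condition 3, the boundedness of $g_k$ and (2.3),

$$\|g_k\|\|v_k\|+\|e_k\|\le C\frac{\alpha_k\|g_k\|^\rho}{|\lambda_k|}\le C\frac{\alpha_k^2\|g_k\|^\rho}{\lambda_k^2}\le C\omega_k\frac{\|g_k\|^{1+\rho}}{|\lambda_k|^3}\le C\omega_k\|g_k\|^{3\nu+\rho-2}\le C\omega_k .$$

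Also $\|\Delta_k\|^2\le C\omega_k\|g_k\|/|\lambda_k|\le C\omega_k$. Theorem 3.1 and (3.2) now give, for large $k$ and all $q>k$,

$$\|x_q-x_k\|^2\le C(f_k-f_*)^{1-\vartheta}.$$

Thus the sequence converges in this case too. Let $x_*$ be its limit.

Assume that $g(x_*)\ne0$. On iterations of type (ii), $\|g_k\|^{1-\nu}\le C\|\Delta_k\|\to0$, so all late iterations are of type (i). In late executions of Step 3 we have $\alpha_k<1$, because $\|s_k\|\ge c_1\|g_k\|$. Hence $\alpha_k/\beta$ violates (2.2) for all large $k$, and Taylor's theorem gives $|g_k^T\Delta_k|\le C\|\Delta_k\|^2$. With (i) this yields $\|g_k\|\le C\|\Delta_k\|\to0$, a contradiction.

Finally, assume that $\lambda_{\min}(H(x_*))<0$. By Condition 2, $\lambda_k\le-c<0$ for large $k$. The right-hand side of (2.1) is then at most $-\frac12\tau c\|g_k\|^\nu$, and the left-hand side is at least $-\|g_k\|$. Since $\nu<1$ and $g_k\to0$, Step 4 is executed for all large $k$. Then (2.3) gives $c\le C\|\Delta_k\|\to0$, which is again impossible. ∎

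## 4. PROOF OF THE DISPLACEMENT INEQUALITY

Consider the compact subanalytic set

$$X=(B\times\{0\})\ \cup\ \{(x,g(x))\mid x\in B\}\subset\mathbb R^{2n}.$$

We use two known facts.

**(P)** *Lipschitz stratification* ([12, Section 1]; see also [10]). There are compact subanalytic sets $X=X^n\supseteq\dots\supseteq X^0\supseteq X^{-1}=\emptyset$ such that each $X^j\setminus X^{j-1}$ is empty or a smooth submanifold of dimension $j$. Its connected components are called strata, and finitely many prescribed compact subanalytic subsets of $X$ can be required to be unions of strata. Write $T_y$ for the tangent space at $y$ to the stratum through $y$, and call a vector field *tangent* if $V(y)\in T_y$ throughout its domain. There is a constant $C$ with the following property. If $W$ is compact and $X^{j-1}\subseteq W\subseteq X^j$, every tangent field on $W$ that is $L$-Lipschitz and bounded by $L$ extends to a $CL$-Lipschitz tangent field on $X^j$.

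**(F)** *Uniform finiteness* (see [4]). The intersections of a compact subanalytic set with affine subspaces have a uniformly bounded number of connected components.

As prescribed subsets we take the two pieces of $X$ and a single point, so that $X^0\ne\emptyset$. Let $\mathcal V$ be the set of tangent fields on $X$ that are $1$-Lipschitz and bounded by $1$.

Let $j\ge1$, let $y\in X^j\setminus X^{j-1}$, and let $e\in T_y$ be a unit vector. The field equal to $0$ on $X^{j-1}$ and to $\operatorname{dist}(y,X^{j-1})\,e$ at $y$ is $1$-Lipschitz. Extending it repeatedly by (P) and rescaling, we find a constant $c_0\in(0,1]$, independent of $y$ and $e$, such that

$$V(y)=c_0\operatorname{dist}(y,X^{j-1})\,e\quad\text{for some }V\in\mathcal V. \tag{4.1}$$

Define the *cost* of a step between points of $X$ by

$$\kappa(y,y')=\|y'-y\|^2+\sup_{V\in\mathcal V}|V(y)^T(y'-y)|.$$

Since the fields are $1$-Lipschitz,

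$$\kappa(y',y)\le2\kappa(y,y'),\qquad \kappa(y,y'')\le3\kappa(y,y')+3\kappa(y',y''). \tag{4.2}$$

We say that $Y\subseteq X$ has *chain constant* $K\ge1$ if

$$\kappa(y_0,y_q)\le K\sum_{i<q}\kappa(y_i,y_{i+1})\quad\text{for all $q$ and all }y_0,\dots,y_q\in Y.$$

Below, $B(y,r)$ denotes an open ball, which is empty when $r=0$.

LEMMA 4.1 *Let $Y,\hat Y\subseteq X$ and $\epsilon\in(0,1]$. Suppose that each $y\in Y$ is assigned a point $\hat y\in\hat Y$ with $y-\hat y\perp T_{\hat y}$, and that $r(y)=\|y-\hat y\|$ is $1$-Lipschitz. If $\hat Y$ and all the sets $Y\cap B(y,\epsilon r(y))$, $y\in Y$, have chain constant $K$, then $Y$ has a chain constant depending only on $K$ and $\epsilon$.*

*Proof* In this proof $C$ depends only on $K$ and $\epsilon$. Take $y_0,\dots,y_q\in Y$ with total cost $S$. Put $k_0=0$, and let $k_{i+1}$ be the first index $k>k_i$ with $\|y_k-y_{k_i}\|\ge\epsilon r(y_{k_i})$, as long as one exists. Let $k_l$ be the last index obtained, and write $z_i=y_{k_i}$.

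The points from $z_i$ up to the predecessor of $z_{i+1}$ lie in $B(z_i,\epsilon r(z_i))$, or reduce to $z_i$ alone. The same holds for the points from $z_l$ to $y_q$. By the hypothesis and (4.2),

$$\sum_{i<l}\kappa(z_i,z_{i+1})\le3KS,\qquad \kappa(z_l,y_q)\le KS .$$

If $l=0$ we are done. Otherwise $r(z_i)$ and $r(z_{i+1})$ are both at most $2\|z_{i+1}-z_i\|/\epsilon$, so $\sum_{i\le l}r(z_i)^2\le CS$. Orthogonality gives $\kappa(\hat z_i,z_i)=r(z_i)^2$. Applying (4.2) along $\hat z_i,z_i,z_{i+1},\hat z_{i+1}$ and summing, we obtain

$$\sum_{i<l}\kappa(\hat z_i,\hat z_{i+1})\le CS .$$

These points lie in $\hat Y$, so $\kappa(\hat z_0,\hat z_l)\le CS$. Applying (4.2) along $y_0,\hat z_0,\hat z_l,z_l,y_q$ completes the proof. ∎

The lemma will take us from $X^{j-1}$ to $X^j$. Its local hypothesis needs care, since $X^j$ may have several sheets very close together, as near a cusp. We deal with these by the same lemma.

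LEMMA 4.2 *The set $X$ has a finite chain constant.*

*Proof* The finite set $X^0$ has one. Assume that $X^{j-1}$ has one, and fix $z\in X^j\setminus X^{j-1}$. Put $r=\operatorname{dist}(z,X^{j-1})$ and $h=c_0r/20$.

*The sheets.* Let $y\in X^j\cap B(z,4h)$. By (4.1) at $z$ and the Lipschitz property, every unit vector of $T_z$ is within $1/5$ of $T_y$. Both spaces have dimension $j$, so $T_y$ is the graph of a linear map $T_z\to T_z^\perp$ of norm at most $1/4$. Orthogonal projection on $z+T_z$ is therefore a local diffeomorphism of $X^j\cap B(z,4h)$.

Let $D$ be the closed disc of radius $h$ about the origin of $T_z$. Starting from any $y\in X^j\cap B(z,h)$, lift the segments of $z+D$ that issue from the projection of $y$. The lifts have length less than $2.1h$, so they remain in a compact part of the manifold and can be completed. They form a *sheet* through $y$,

$$\Sigma=\{z+u+\varphi(u)\mid u\in D\}\subset X^j\cap B(z,4h),$$

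where $\varphi:D\to T_z^\perp$ is smooth and $\|\varphi'\|\le1/4$. Sheets that meet coincide, by uniqueness of lifts. Each contains an isolated point of $X^j\cap(z+T_z^\perp)$. By (F) there are at most $N_0$ sheets, with $N_0$ independent of $z$.

*One sheet.* Let $y$ and $y+\Delta$ be distinct points of $\Sigma$, and let $u$ be the projection of $\Delta$ on $T_z$. The vector $t\in T_y$ that projects to $u$ satisfies $t^T\Delta\ge\frac{15}{16}\|u\|^2$ and $\|t\|\|\Delta\|\le\frac{17}{16}\|u\|^2$. Since $\operatorname{dist}(y,X^{j-1})\ge r/2$, (4.1) gives

$$\kappa(y,y+\Delta)\ge c_0r\|\Delta\|/4 .$$

The diameter of $\Sigma$ is at most $r$. A chain in $\Sigma$ of total cost $S$ therefore satisfies

$$\kappa(y_0,y_q)\le S+2r\sum_i\|y_{i+1}-y_i\|\le(1+8/c_0)S .$$

*Several sheets.* Number the sheets so that $z\in\Sigma_1$, and put

$$U_i=\Sigma_1\cup\dots\cup\Sigma_i,\qquad Y_i=U_i\cap B(z,2^{1-i}h).$$

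For $i\ge2$ and $y\in Y_i$, let $\hat y$ be a nearest point of $U_{i-1}$. Since $\|y-\hat y\|\le\|y-z\|$, we have $\hat y\in Y_{i-1}$. In particular $\hat y$ is not on the boundary of its sheet, so $y-\hat y\perp T_{\hat y}$. Moreover $Y_i\cap B(y,\|y-\hat y\|)\subseteq\Sigma_i$. Lemma 4.1 with $\epsilon=1$ thus passes from $Y_{i-1}$ to $Y_i$. After fewer than $N_0$ applications, $X^j\cap B(z,2^{1-N_0}h)$ has a chain constant independent of $z$.

*The induction step.* Assign to each $y\in X^j$ a nearest point $\hat y\in X^{j-1}$. The stratum through $\hat y$ lies in $X^{j-1}$, so $y-\hat y\perp T_{\hat y}$. Lemma 4.1 with $\epsilon=2^{1-N_0}c_0/20$ shows that $X^j$ has a chain constant. ∎

*Proof of Theorem 3.1* Let $V\in\mathcal V$ and $x\in B$. Both pieces of $X$ are unions of strata, so

$$V(x,0)=(a,0),\qquad V(x,g(x))=(a',H(x)a')$$

for some $a,a'\in\mathbb R^n$. The Lipschitz property gives $\|a-a'\|\le\|g(x)\|$ and $\|H(x)a'\|\le\|g(x)\|$. Hence $\|H(x)a\|\le C\|g(x)\|$. Since $\|a\|\le1$,

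$$|a^T(H(x)v+e)|\le C\|g(x)\|\|v\|+\|e\| .$$

The cost of the step from $(x_i,0)$ to $(x_{i+1},0)$ is therefore at most a constant times the $i$th term in (3.1). Lemma 4.2 gives the result. ∎

## 5. EXAMPLES OF NONCONVERGENCE

We now show that the threshold in Theorem 3.2 cannot be lowered.

THEOREM 5.1 *Let $\rho\in[0,1]$ and $0\le\nu<\nu_*(\rho)$, and fix any admissible $\beta,\mu,\tau,\theta,c_3$. There are a coercive polynomial on $\mathbb R^4$, a point $x_0$, directions $d_k$ satisfying Conditions 2 (with $\eta=0$) and 3, and trial steps $\sigma_k$ such that, for any $s_k$ satisfying Condition 1, the limit points of $\{x_k\}$ form a circle. One has $g_k^Td_k<0$ for all $k$. If $\nu<1/3$, each $d_k$ is an exact leftmost eigenvector of $H_k$.*

*Proof* The iterates will run around a small triangle lying across a curved valley. Each circuit carries them slightly down the valley, and much further around a circle.

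*(a) The scales.* We choose positive integers $a,b$ with

$$a+1<b<2a-1,\qquad a<(1-\nu)b. \tag{5.1}$$

In *Case A*, $\nu<1/3$, take $a=2q+1$ and $b=3q+1$ with $q$ large.

In *Case B*, $\nu\ge1/3$, we have $\rho<1$. All gradients will have norm below one, so we may raise $\rho$ to $1/2$ if it is smaller. Then $1/2\le(1+\rho)/3<1-\nu$. Take $a/b$ strictly between the last two numbers, with $a$ and $b$ so large that (5.1) holds and $3a-b-1>\rho b$.

For $z>0$ put

$$\delta=z^a,\qquad \varepsilon=z^b,\qquad \xi=\frac{\delta^2}{\varepsilon z}.$$

As $z\downarrow0$ we have $\varepsilon=o(\delta z)$ and $\xi=o(1)$. In Case A, $\xi=\varepsilon/\delta=o(z)$.

*(b) The triangle.* Let $\chi=1/(\beta(1-\mu))>1$ and $K=11(\chi-1)$. For $w\in\mathbb R^2$ define

$$G_3(w)=2w_1^3+\tfrac{11}2w_1^2w_2-2w_2^3,$$

$$G(w)=G_3(w)-w_1^2+5w_2^2+(1-2\chi)w_1+\tfrac12(15\chi-21)w_2 .$$

Then

$$\nabla^2G(w)=\begin{bmatrix}12w_1+11w_2-2&11w_1\\11w_1&10-12w_2\end{bmatrix}.$$

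Near each of $P_0=(0,0)$, $P_1=(1,0)$, $P_2=(0,1)$, this matrix has one positive eigenvalue and one negative eigenvalue $\Lambda(w)$. The latter has a continuous eigenvector $e(w)=(e_1,e_2)$, of locally constant length, with $e(P_l)=P_{l+1}-P_l$ (indices modulo 3). Put

$$S(w)=\nabla G(w)^Te+Ke_2/\Lambda .$$

Direct computation gives the following values.

| $w$ | $e$ | $\Lambda$ | $\frac12\Lambda\lVert e\rVert^2$ | $G_3(e)$ | $S$ |
|---|---|---|---|---|---|
| $P_0$ | $(1,0)$ | $-2$ | $-1$ | $2$ | $1-2\chi$ |
| $P_1$ | $(-1,1)$ | $-1$ | $-1$ | $3/2$ | $1-3\chi/2$ |
| $P_2$ | $(0,-1)$ | $-2$ | $-1$ | $2$ | $1-2\chi$ |

Although the three edges sum to zero,

$$\sum_{l=0}^2\frac{e(P_l)}{\Lambda(P_l)}=\left(\tfrac12,-\tfrac12\right). \tag{5.2}$$

Define

$$\psi(w,h)=(1-\mu)\left(Sh+\tfrac12\Lambda\|e\|^2h^2\right)+G_3(e)h^3 .$$

At each vertex $S<0$ and $(1-\mu)(S-1)=-G_3(e)/\beta$. Using $S/\beta>S/\beta^2$ for the second inequality, we obtain

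$$\psi(P_l,1)<0<\psi(P_l,1/\beta). \tag{5.3}$$

*(c) The objective function.* Identify $\mathbb R^4$ with $\mathbb C^2$. Let $\gamma(z)\in\mathbb R^2\subset\mathbb C^2$ be given by $\gamma(0)=(1,0)$ and $\gamma'(z)=(\sin\frac{Kz^2}2,\cos\frac{Kz^2}2)$. At the point $\mathrm e^{\mathrm i\phi}\gamma(z)$ consider the orthonormal frame

$$t_z=\mathrm e^{\mathrm i\phi}\gamma',\quad t_\phi=\frac{\mathrm i\,\mathrm e^{\mathrm i\phi}\gamma}{\|\gamma\|},\quad n_1=\frac{\mathrm i\,\mathrm e^{\mathrm i\phi}(-\gamma_2,\gamma_1)}{\|\gamma\|},\quad n_2=\mathrm e^{\mathrm i\phi}\left(\cos\tfrac{Kz^2}2,-\sin\tfrac{Kz^2}2\right),$$

and let $N$ be the real $4\times2$ matrix $[n_1\ n_2]$. The formula $x=\mathrm e^{\mathrm i\phi}\gamma(z)+Nu$ defines analytic coordinates $(\phi,z,u)$ near the circle $\mathcal C=\{(\mathrm e^{\mathrm i\phi},0)\}$.

On the surface $u=0$, the gradients of $z,\phi,u_1,u_2$ are $t_z,\ t_\phi/\|\gamma\|,\ n_1,\ n_2$. Let $Z$ be the Hessian of the function $z$ there. Differentiating $\nabla z=t_z$ along the surface gives

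$$Zt_z=Kz\,n_2,\qquad Zt_\phi=n_1+O(z). \tag{5.4}$$

The function

$$F=\frac{z^{b+1}}{b+1}+z^{3a}G(u/z^a)$$

is a polynomial in $(z,u)$. To obtain a polynomial in $x=(\zeta_1,\zeta_2)$, let

$$I(x)=\left(\operatorname{Re}\bar\zeta_1\zeta_2,\ \operatorname{Im}\bar\zeta_1\zeta_2,\ \tfrac12(\|x\|^2-1)\right).$$

This map is independent of $\phi$ and equals $(z,u_1,u_2)$ to first order, so near $\mathcal C$ we may regard $F$ as an analytic function of $I$. Let $Q$ be its Taylor polynomial of degree $6a-1$, and set

$$f(x)=Q(I(x))+\|I(x)\|^{6a}.$$

This polynomial is coercive, and $f-F$ vanishes to order $6a$ on $\mathcal C$.

*(d) The directions.* Let $x$ have coordinates $(\phi,z,\delta w)$, with $w$ in a small fixed closed neighbourhood of a vertex. Evaluate the frame and $Z$ at $(\phi,z,0)$. All estimates below are uniform as $z\downarrow0$.

A derivative of $z^{3a}G(u/z^a)$ of order $i$ in $z$ and $j\le3$ in $u$ is $O(\delta^{3-j}z^{-i})$. The derivatives of the coordinate functions at $x$ differ by $O(\delta)$ from their values at $(\phi,z,0)$. The derivatives of $f-F$ up to order three are $O(\delta^4)$. The chain rule therefore gives

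$$g=\varepsilon t_z+\delta^2N\nabla G(w)+o(\delta^2), \tag{5.5}$$

$$H=\delta N\nabla^2G(w)N^T+\varepsilon Z+\frac{b\varepsilon}z\,t_zt_z^T+O(\delta^2/z). \tag{5.6}$$

Likewise, at points within $O(\delta)$ of $x$, the third derivative of $f$ along a bounded vector $D$ is $6G_3(N^TD)+o(1)$. In particular $\|g\|=\varepsilon(1+o(1))$, and the leftmost eigenvalue of $H$ is simple and equals $\lambda=\delta(\Lambda+o(1))$.

We claim that there is a vector $D=Ne+o(1)$ such that $d=D/\|D\|$ satisfies Condition 3 and

$$t_z^TD=\xi z\left(\frac{Ke_2}\Lambda+o(1)\right),\qquad t_\phi^TD=\xi\left(\frac{e_1}\Lambda+o(1)\right). \tag{5.7}$$

In Case A, let $D=Ne+o(1)$ be the leftmost eigenvector of $H$ of length $\|e\|$. Here $\delta^2/z=\varepsilon\xi=o(\varepsilon z)$. Multiplying $HD=\lambda D$ by $t_z$ and by $t_\phi$, and using (5.4) and (5.6), we find

$$(\lambda-b\varepsilon/z)\,t_z^TD=\varepsilon z\,(Ke_2+o(1)),\qquad \lambda\,t_\phi^TD=\varepsilon\,(e_1+o(1)).$$

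This is (5.7), because $\varepsilon/z=o(\delta)$ and $\xi=\varepsilon/\delta$.

In Case B, define $D=Ne+(\xi/\Lambda)(Kze_2t_z+e_1t_\phi)$. Then (5.7) is immediate, and (5.6) gives

$$\|HD-\delta\Lambda D\|=O(\delta\xi+\varepsilon)=O(z^{3a-b-1}+z^b)=o(\varepsilon^\rho).$$

The Rayleigh quotient minimizes the residual, so Condition 3 holds for small $z$. This proves the claim.

In both cases, (5.5)–(5.7) and the identity $\varepsilon\xi z=\delta^2$ give

$$g^TD=\delta^2(S+o(1)),\qquad D^THD=\delta(\Lambda\|e\|^2+o(1)).$$

Thus, for small $z$, we have $g^Td<0$, and Condition 2 holds because $d^THd/\lambda\to1$. The right-hand side of (2.1) is at most $-c\,\varepsilon^\nu\delta$ for some $c>0$, and the left-hand side is at least $-\|g\|$. By (5.1), $\varepsilon^{1-\nu}=o(\delta)$. Hence Step 4 is selected, whatever the gradient-related direction.

*(e) The iterates.* For bounded $h$, Taylor's theorem gives

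$$f(x+h\delta D)-f(x)-\mu\left(h\delta\,g^TD+\tfrac12h^2\delta^2D^THD\right)=\delta^3(\psi(w,h)+o(1)).$$

Using (5.3), fix $r>0$ such that, whenever $\|w-P_l\|\le r$ and $|h-1|\le r$, part (d) applies, $\psi(w,h)<0<\psi(w,h/\beta)$, and $he/\Lambda$ is within $1/30$ of its value at $(P_l,1)$. For such $w,h$ and small $z$, the trial step $\sigma=h\delta\|D\|$ satisfies (2.2) and $\sigma/\beta$ does not. Step 4 therefore returns $\sigma$.

Linearizing the coordinate functions at $(\phi,z,0)$ produces errors $O(\delta^2)=o(\delta\xi z)$. By (5.7), the new point thus satisfies

$$w^+=w+he(w)+o(1), \tag{5.8}$$

$$\phi^+-\phi=\delta\xi\left(\frac{he_1}\Lambda+o(1)\right),\qquad \log\frac{z^+}z=K\delta\xi\left(\frac{he_2}\Lambda+o(1)\right). \tag{5.9}$$

It remains to choose $h$ so that $w$ stays near the triangle. Let $A_2=\{(0,w_2)\mid|w_2-1|\le r\}$. Choose a closed disc $A_1$ about $P_1$ and then a closed disc $A_0$ about $P_0$, both of radius at most $r$, as follows.

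Take $A_1$ so small that, for small $z$, $w^+$ is within $r/4$ of $(1-h,h)$ whenever $w\in A_1$ and $|h-1|\le r$. By the intermediate value theorem, some $h$ with $|h-1|\le r/4$ gives $w_1^+=0$, and then $w^+\in A_2$. Take $A_0$ so small that $h=1$ maps it into $A_1$ for small $z$. Finally, $\nabla^2G$ is diagonal on $A_2$, so $e=(0,-1)$ there. The choice $h=w_2$ gives $w^+=o(1)$, which lies in $A_0$ for small $z$.

Start with $w=P_0$ and $z>0$ sufficiently small. By (5.2) and (5.9), a circuit of three iterations beginning at the value $z$ increases $\phi$ by an amount in $[\frac13\delta\xi,\frac23\delta\xi]$, and decreases $\log z$ by an amount in $[\frac13K\delta\xi,\frac23K\delta\xi]$. Thus $z$ remains small and positive, and the construction continues indefinitely.

Since $\delta\xi$ is a positive power of $z$, these decrements force $z\to0$. In each circuit, the increase of $\phi$ is at least $1/(2K)$ times the decrease of $\log z$. Hence $\phi\to\infty$, with increments tending to zero, and the set of limit points is $\mathcal C$. ∎

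In this example the trial steps are chosen for the purpose, and $\mathcal C$ consists of degenerate saddle points. For the original algorithm there is a simpler example, in which the trial steps are arbitrary and the limit points are global minimizers. It uses instead the freedom in the sign of $d_k$ when $g_k^Td_k=0$.

THEOREM 5.2 *Let $\nu=0$. Choose $R>0$ with $2R\sqrt{1+R^2}<\tau$, put $A=1/(1+R^2)$, and define on $\mathbb R^3$*

$$f(u_1,u_2,z)=\tfrac12Ay^2+\tfrac14z^4,\qquad y=\tfrac12(R^2-u_1^2-u_2^2)-z .$$

*Let $s_k=-g_k$. Let $d_k=0$ if $H_k$ is positive semidefinite, and otherwise let $d_k$ be a unit leftmost eigenvector with $g_k^Td_k\le0$, ties in sign being resolved anticlockwise about the $z$-axis. Then, for a nonempty open set of starting points and any trial steps $\sigma_k$, every point of the circle of global minimizers is a limit point of the iterates.*

*Proof* Let $U=\{z>0,\ |y|<2z^3,\ f<\epsilon\}$, with $\epsilon$ small. On $U$ we have $\|u\|^2=R^2+O(z)$ and

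$$g=(-Ayu,\ z^3-Ay)\ne0,\qquad H=A\nabla y\nabla y^T+\operatorname{diag}(-Ay,-Ay,3z^2).$$

If $y\le0$, then $H$ is positive semidefinite. If $y>0$, its leftmost eigenvalue is $-Ay$ and is simple, with eigenvector $d=(-u_2,u_1,0)/\|u\|$, which is orthogonal to $g$. Step 4 is therefore selected exactly when $\|g\|<\tau Ay/2$. This inequality forces $y\ge cz^3$ for a constant $c>0$.

A step $\alpha d$ fixes $z$ and replaces $y$ by $y-\alpha^2/2$. It satisfies (2.2) exactly when $\alpha^2\le4(1-\mu)y$. For any trial step, Step 4 thus returns

$$4\beta^2(1-\mu)y<\alpha^2\le4(1-\mu)y. \tag{5.10}$$

It reduces $|y|$, keeps the iterate in $U$, and increases the polar angle of $u$ by $\arctan(\alpha/\|u\|)$.

Step 3 accepts the unit step, because $\mu<1/2$ and $H$ is close to a positive semidefinite matrix of norm one. It preserves the polar angle and gives $|z^+-z|\le3z^3$ and $y^+=z^3+O(z^4)$. The new point lies in $U$, and its gradient has norm $AR\sqrt{1+R^2}\,z^3+O(z^4)$. By the choice of $R$, the next iteration uses Step 4.

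Hence at least every second iteration uses Step 4. From $z_{k+1}\ge z_k-3z_k^3$ we get $z_k^{-2}\le C(k+1)$. By (5.10), the steps taken in Step 4 are then at least a constant times $(k+1)^{-3/4}$, so the polar angle tends to infinity. All limit points are critical [5, Theorem 3.1], and the critical points in the closure of $U$ satisfy $y=z=0$. Thus the iterates approach this circle, and by (5.10) the increments of the angle tend to zero. ∎

## 6. CONCLUSIONS

The distance at which a negative curvature direction is assessed determines whether the adaptive linesearch algorithm is guaranteed to converge on analytic functions with compact level sets. The unit distance gives no such guarantee. The distance $\|g_k\|^{1/2}$ does, under the original conditions on the directions. The larger distance $\|g_k\|^{1/3}$, which favours negative curvature more strongly near critical points, suffices when the eigenvector residual is $O(\|g_k\|)$. No smaller exponent suffices, even for exact eigenvectors.

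The sharpness statement concerns the algorithm with its trial steps left free. We have not determined the threshold for a fixed rule for $\sigma_k$, or for sequences whose limit points are all local minimizers. Nor have we tested the effect of $\nu$ on numerical performance.
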